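\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}
\def\Ex{{\rm E}}

\title{Forensic identification: the limits of the equivalence between biased search and $\Gamma$-correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the island problem, the value of a match is affected by bias in the search for the suspect, and by correlations in the occurrence of the matching characteristic $\Gamma$. Slooten and Meester concluded that a biased search can be replaced by an unbiased search in a correlated population. We determine how far this holds when one correlated population has to serve for all suspects and all priors. The bias must then satisfy a reversibility condition, but this is not enough. In a large homogeneous population with $\lambda$ expected $\Gamma$-bearers, all reversible searches with biases in $[A,B]$, $A>0$, can be replaced if $\lambda(A+B-\sqrt{2A(A+B)})<1$, and some cannot if this quantity exceeds~1. We give a version for finite populations, and we find the limiting worst-case error in the posterior odds beyond the threshold. With the population size, frequency and range of biases of Slooten and Meester's own example, the worst-case error is a factor between 90 and 91. The positive half rests on a result of independent interest: any covariances, of arbitrary signs and of absolute value at most $(np(1-p)-\frac14)/(n(n-1))$, are attained by $n$ Bernoulli variables with mean $p$. This bound extends to unequal means, and it is best possible whenever some signed sum of the means is half an odd integer.
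\end{abstract}

\section{Introduction}
In 1996, in the case of Doheny and Adams, the English Court of Appeal suggested that a DNA match be explained to a jury by saying how many people can be expected to have the same profile. This number, which we call $\lambda$, is also the main parameter of the island problem \cite{Eggleston}. In that problem one of $n$ individuals has committed a crime, the criminal is known to have a characteristic $\Gamma$, and a suspect turns out to have $\Gamma$ as well. If all individuals are alike and everything is independent, then the odds against guilt are about $\lambda$ to one.

Independence can fail in two ways. Who becomes the suspect may depend on who the criminal is, and one person's having $\Gamma$ may be informative about another's. Search procedures and dependencies were studied by Balding and Donnelly \cite{BD} and by Dawid and Mortera \cite{DM}. Slooten and Meester \cite[Section 3.3]{SM} noticed that the two failures enter the posterior odds in the same way. They translated the biases of a search into conditional probabilities of having $\Gamma$, and concluded that the search is equivalent to an unbiased one in a correlated population whenever these numbers lie between 0 and 1.

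For one suspect at a time this presents no difficulty. A population, however, exists before anyone is arrested. If it is to reproduce the search whoever the suspect may be, then all the conditional probabilities must come from a single joint distribution. This forces the search to be reversible, in the sense known from Markov chains; symmetric biases are an example. In this paper we ask how large the biases can be before reversibility stops being sufficient, and how wrong the best correlated population can be after that.

It turns out that a simple search, on an island with two districts, is essentially the worst case. Suppose for instance that all biases are within $\epsilon\le1$ of the unbiased value 1. For a rare characteristic with $\lambda\ge\frac12$, two districts give a counterexample once $\epsilon$ exceeds
\begin{equation}\label{intro}
\frac1\lambda-\frac1{4\lambda^2},
\end{equation}
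and below this value there is no reversible counterexample at all. Both statements refer to the limit in which the individual $\Gamma$-frequencies, which need not be equal, tend to zero. For equal frequencies we treat arbitrary intervals of biases and every finite $n$, up to a small rounding effect.

The counterexample uses a known inequality, the lower bound on the variance of an integer-valued variable (Yamada \cite{Yamada}; see also the hypermetric inequalities in \cite{DL}). Most of the work goes into showing that no other obstruction occurs earlier. This is a question about Bernoulli variables with prescribed first and second moments. Deciding whether these exist is NP-complete \cite{Pitowsky}. Exact criteria, whose size grows exponentially with $n$, can be found in \cite{CJ,DL,HM}, and \cite{FS} contains recent work on the distributions with given means.

We know of two kinds of explicit results that are close to ours. For means $\frac12$, all correlations of absolute value at most $1/n$ are attainable. This follows by decomposing the complete graph into matchings, a standard argument for the maximum cut problem (cf.\ \cite{HV}), and it is sharp for odd $n$ (see \cite{Pinelis}). For general means, Kuna, Lebowitz and Speer \cite[Section 3]{KLS}, extending \cite{AS}, realize a density $p$ and a pair correlation function $g$ when $e\,\kappa\,p\sum|g-1|\le1$, where $\kappa$ bounds products of values of $g$. Their result covers infinite systems, which ours does not. In our setting, however, it asks that $\epsilon$ be at most about $1/(e\lambda)$ even if no bias exceeds 1, and if biases above 1 are allowed then $\kappa$ can be exponential in $n$. Theorem \ref{bern} below allows all means and all signs, and it gives the sharp value \eqref{intro}. To our knowledge it is new.

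Section \ref{models} defines the two models and their equivalence, and Section \ref{districts} contains the counterexample. In Section \ref{prescribed} we prove the existence theorem for Bernoulli variables. We apply it to homogeneous populations in Section \ref{homo} and to heterogeneous ones in Section \ref{hetero}. Numerical examples follow in Section \ref{examples}. Readers who are mainly interested in the forensic meaning can turn to the conclusions that close Sections \ref{models} to \ref{hetero}.

\section{Biased search and $\Gamma$-correlations}\label{models}
We largely use the notation of \cite{SM}. The population is $X=\{1,\dots,n\}$ with $n\ge2$. The criminal $C$ takes values in $X$, and the suspect $S$ in $X\cup\{*\}$, where $*$ means that no suspect is found. The vector of indicators $(\Gamma_x)_{x\in X}$ is independent of $(C,S)$, and $P(\Gamma_x=1)>0$ for all $x$. We write $I=\{\Gamma_C=1\}$, $E=\{\Gamma_S=1\}$ (with $\Gamma_*=0$), $G=\{S=C\}$ and $P_s=P(\cdot\mid S=s)$. The \emph{prior} is given by $\alpha_y=P(C=y\mid I)$. By a suitable choice of the distribution of $C$, it can be any positive probability vector.

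\subsection{Posterior odds}
Let
\[
c_{x,y}=P(\Gamma_x=1\mid\Gamma_y=1),\qquad \sigma_{x,y}=P(S=x\mid C=y),\qquad b_{x,y}=\frac{\sigma_{x,y}}{\sigma_{x,x}},
\]
where we assume $\sigma_{x,x}>0$. We call the $b_{x,y}$ with $x\ne y$ the \emph{biases}. They compare the risk that $x$ is suspected of a crime of $y$ with the risk that he is suspected of his own. Any non-negative biases can occur, as one sees by taking all $\sigma_{x,x}$ small.

Since $P(C=y,S=s,E\mid I)=\alpha_y\sigma_{s,y}c_{s,y}$, the posterior odds against guilt are
\begin{equation}\label{odds}
\frac{P_s(G^c\mid I,E)}{P_s(G\mid I,E)}=\frac1{\alpha_s}\sum_{y\ne s}b_{s,y}\,c_{s,y}\,\alpha_y .
\end{equation}
By a \emph{search} we mean a model in which the $\Gamma_x$ are independent, with frequencies $p_x\in(0,1)$, so that $c_{x,y}=p_x$ for $x\neq y$. By a \emph{correlation model} we mean one in which $S$ and $C$ are independent, so that $b_{x,y}=1$, while the $\Gamma_x$ have an arbitrary joint distribution. We denote the frequencies in a correlation model by $\tilde p_x$, and we allow them to differ from the $p_x$.

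\subsection{Equivalence}
\begin{definition}
Let $F\ge1$. A search and a correlation model are {\em $F$-equivalent} if their odds \eqref{odds} are within a factor $F$ of each other, for every suspect and every prior. They are {\em equivalent} if this holds with $F=1$.
\end{definition}
We ask for all priors because the prior is chosen by the court and not by the expert. Letting $\alpha$ tend to the uniform distribution on two individuals, we see that $F$-equivalence implies
\begin{equation}\label{equiv}
F^{-1}p_xb_{x,y}\le c_{x,y}\le Fp_xb_{x,y}\qquad\text{for all }x\ne y,
\end{equation}
and the converse is clear from \eqref{odds}. For $F=1$ this is the translation $c_{x,y}=p_xb_{x,y}$ of \cite{SM}.\footnote{At the end of \cite[Section 3.3]{SM} the coefficient is printed as $p_y\sigma_{x,x}/\sigma_{x,y}$. We use the form that follows from the formulas for the odds, and that is used in \cite[Section 7.5]{SM}. In our counterexamples of Sections \ref{four} and \ref{dna}, the coefficients lie in $[0,1]$ on either reading.}

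For a single suspect $s$ the translation is easily carried out. If all $p_x$ equal $p\le\frac12$ and $pb_{s,y}\le1$, one can take the $\Gamma_y$ conditionally independent given $\Gamma_s$, with means $p$ and $P(\Gamma_y=\Gamma_s=1)=p^2b_{s,y}$. But this population depends on $s$.

\subsection{Reversibility}
We call a search \emph{reversible} if there are $w_x>0$ with
\[
b_{x,y}w_y=b_{y,x}w_x\qquad\text{for all }x\ne y,
\]
and \emph{symmetric} if $b_{x,y}=b_{y,x}$. In a correlation model we have $c_{x,y}\tilde p_y=c_{y,x}\tilde p_x$. Hence a search that is equivalent to a correlation model is reversible, with
\begin{equation}\label{weights}
w_x=\tilde p_x/p_x .
\end{equation}

\begin{lemma}\label{sym}
Let a reversible search be given, and put $g_{x,y}=\max(b_{x,y},b_{y,x})$. If the symmetric search with biases $g_{x,y}$ and the same frequencies is $F$-equivalent to a correlation model, then so is the given search.
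\end{lemma}
\begin{proof}
Scale the $w_x$ so that they are at most 1. Reversibility gives $b_{x,y}=g_{x,y}\min(w_x,w_y)/w_y$. Let $(Y_x)$ be the indicators in the correlation model for the symmetric search, let $W$ be uniform on $(0,1)$ and independent of them, and put
\begin{equation}\label{thin}
\Gamma_x=Y_x\,1_{\{W\le w_x\}}.
\end{equation}
Then $c_{x,y}=P(Y_x=1\mid Y_y=1)\min(w_x,w_y)/w_y$. All three terms in \eqref{equiv} have thus been multiplied by the same number.
\end{proof}

\subsection{Conclusions}
\begin{itemize}
\item Only a reversible search can be equivalent to a correlation model.
\item To deal with all reversible searches whose biases lie in a given interval, it is enough to deal with the symmetric ones.
\end{itemize}

\section{An island with two districts}\label{districts}
In this section all $p_x$ are equal to $p$. Let $0\le A\le B$ with $B>0$. We divide $X$ into non-empty districts $X_1$ and $X_2$, of sizes $n_1$ and $n_2$. The \emph{two-district search} is the symmetric search with
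\[
b_{x,y}=\begin{cases}A&\text{if $x$ and $y$ are in the same district,}\\ B&\text{otherwise.}\end{cases}
\]
One may think of criminals who tend to offend away from home, and of a police force that looks for suspects near the scene.

If $B>1$, we can arrange that this search always produces a suspect. Indeed, for $x\in X_i$ take $\sigma_{x,x}$ proportional to $n_{3-i}(B-A)-(1-A)$, which is positive. Then $\sum_x\sigma_{x,y}$ is the same for all $y$, and can be normalized to 1.

The outcome is governed by the quantity
\begin{equation}\label{defT}
T(A,B)=\left(n-\frac1{p(A+B)}\right)_+^2-\frac{2A}{A+B}\,n(n-1),
\end{equation}
where $z_+=\max(z,0)$.

\begin{thm}\label{lower}
Let $F\ge1$ be such that $A'=FA$ and $B'=B/F$ satisfy $A'\le B'$. If $T(A',B')>1$, then for suitable $n_1,n_2$ the two-district search is not $F$-equivalent to any correlation model. If $k=1/(p(A'+B'))$ is an integer of the same parity as $n$, then $T(A',B')>0$ suffices.
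\end{thm}
\begin{proof}
In both cases $0<k<n$. Let $m$ be an integer nearest to $k$ among those with the parity of $n$. Then $m\ge0$ and
\begin{equation}\label{choice}
(m-k)^2<T(A',B')\le(n-k)^2,
\end{equation}
so that $m<n$. We take $n_1=(n+m)/2$ and $n_2=(n-m)/2$.

Suppose that there is an $F$-equivalent correlation model. By \eqref{equiv}, it has $c_{x,y}\le pA'$ within the districts and $c_{x,y}\ge pB'$ between them. Let $U_i$ be the number of $\Gamma$-bearers in $X_i$, and let $u=\max_i\Ex(U_i)/n_i>0$. Then
\[
\Ex\big(U_i(U_i-1)\big)=\sum_{y\in X_i}\tilde p_y\sum_{x\in X_i,\,x\ne y}c_{x,y}\le u\,pA'n_i(n_i-1),
\]
and, choosing $i$ so that $\Ex(U_i)=un_i$,
\[
\Ex(U_1U_2)=\sum_{y\in X_i}\tilde p_y\sum_{x\notin X_i}c_{x,y}\ge u\,pB'n_1n_2 .
\]
Since $L=U_1-U_2$ is an integer, we have
\[
0\le L(L-1)=U_1(U_1-1)+U_2(U_2-1)+2U_2-2U_1U_2 .
\]
We take expectations and multiply by $2k/u$. Using $2n_2=n-m$ and $4n_1n_2=n^2-m^2$, we obtain
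\begin{align*}
0&\le2k\big(pA'n(n-1)+2n_2-2p(A'+B')n_1n_2\big)\\
&=\frac{2A'}{A'+B'}\,n(n-1)+2k(n-m)-n^2+m^2\\
&=(m-k)^2-T(A',B').
\end{align*}
This contradicts \eqref{choice}.
\end{proof}

\subsection{Conclusions}
\begin{itemize}
\item A symmetric search need not be equivalent to a correlation model, not even approximately, and not even if the $\Gamma$-frequencies may be changed.
\item The reason is that the numbers of $\Gamma$-bearers in the two districts would have to follow each other more closely than integer-valued variables can.
\end{itemize}

\section{Bernoulli variables with prescribed covariances}\label{prescribed}
We now turn to the existence of joint distributions. Let $\mu\in[0,1]^n$ be a vector of means, and put $v_i=\mu_i(1-\mu_i)$ and $V=v_1+\dots+v_n$. It is convenient to add a fictitious individual $0$, with $v_0=\frac14$.

\subsection{The bounds on the covariances}
For $t\ge1$ and $0\le v\le\frac14$, let $h(t,v)=\frac12(t-\sqrt{t^2-4v})$ be the smaller root of $h(t-h)=v$. It is continuous, and non-increasing in $t$. We define
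\[
t=t(\mu)=\min\Big\{t\ge1:\ \sum_{i=0}^nh(t,v_i)\le t\Big\},\qquad h_i=h_i(\mu)=h(t(\mu),v_i).
\]
The function $t-\sum_ih(t,v_i)$ increases in $t$ with slope at least 1, so $t(\mu)$ and the $h_i(\mu)$ are continuous in $\mu$. Moreover $h(1,v_0)=\frac12$, and $h(1,v_i)=\min(\mu_i,1-\mu_i)$ for $i\ge1$. It follows that $h_i\le\min(\mu_i,1-\mu_i)$ for $i\ge1$, with equality if $t=1$, and that
\begin{equation}\label{tone}
t=1\quad\text{if and only if}\quad\sum_{i=1}^n\min(\mu_i,1-\mu_i)\le\tfrac12 .
\end{equation}
If the sum in \eqref{tone} is at least $\frac12$, then
\begin{equation}\label{rows}
\sum_{j=0}^nh_j=t\qquad\text{and}\qquad h_i(t-h_i)=v_i\quad(0\le i\le n),
\end{equation}
and consequently
\begin{equation}\label{total}
\sum_{i,j\ge1,\ i\ne j}h_ih_j=\sum_{i=1}^n(v_i-h_0h_i)=V-\tfrac14 .
\end{equation}

\begin{thm}\label{bern}
Let $\mu\in[0,1]^n$, and let $K_{ij}$ $(1\le i<j\le n)$ be any real numbers with $|K_{ij}|\le h_ih_j$. Then there are $\{0,1\}$-valued random variables $Y_1,\dots,Y_n$ with $\Ex(Y_i)=\mu_i$ and ${\rm Cov}(Y_i,Y_j)=K_{ij}$.
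\end{thm}

Suppose that $\sum s_i\mu_i$ is half an odd integer for some signs $s_i=\pm1$. Then \eqref{total} applies, and the integer-valued variable $\sum s_iY_i$ must have variance at least $\frac14$. For $K_{ij}=-s_is_jh_ih_j$ its variance is exactly $\frac14$. In this case, therefore, the theorem becomes false if even one of the bounds $h_ih_j$ is enlarged.

If all means equal $q$, then $h_1=\dots=h_n$, and
\begin{equation}\label{equal}
h_1^2\ \ge\ q^2-\frac{(nq-\frac12)_+^2}{n(n-1)}\ \ge\ \frac{nq(1-q)-\frac14}{n(n-1)} .
\end{equation}
To see this, note that the last two expressions coincide when the subscript $+$ is dropped. If $nq\le\frac12$, then $h_1=q$. If $nq>\frac12$ and $t>1$, we use \eqref{total}. If $nq>\frac12$ and $t=1$, then $h_1=\min(q,1-q)$, and $n(n-1)h_1^2-(V-\frac14)=(nh_1-\frac12)^2\ge0$.

Covariances of product form, normalized as in \eqref{rows}, go back to H\'ajek's work on sampling with a fixed sample size \cite{Hajek}. In the proof we vary two means at a time, as is done in pivotal sampling \cite{DT} and in pipage rounding \cite{AgS}. The proof takes up the next four subsections.

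\subsection{Dual formulation}
Let
\[
f(y)=a_0+\sum_{i=1}^na_iy_i+\sum_{1\le i<j\le n}a_{ij}y_iy_j
\]
be non-negative on $\{0,1\}^n$. We will prove that
\begin{equation}\label{dual}
f(\mu)\ \ge\ \Phi(\mu):=\sum_{1\le i<j\le n}|a_{ij}|\,h_i(\mu)h_j(\mu)\qquad\text{for all }\mu\in[0,1]^n.
\end{equation}
This implies Theorem \ref{bern}. Indeed, if the $Y_i$ do not exist, then the point with coordinates $\mu_i$ and $\mu_i\mu_j+K_{ij}$ lies outside the convex hull of the points with coordinates $y_i$ and $y_iy_j$, $y\in\{0,1\}^n$. A separating hyperplane gives an $f$ as above with $f(\mu)+\sum_{i<j}a_{ij}K_{ij}<0$, and this contradicts \eqref{dual}.

\subsection{Few $\Gamma$-bearers}\label{few}
If $t(\mu)=1$, the $Y_i$ can be written down. Replacing $Y_i$ by $1-Y_i$ only changes the signs of some covariances, so we may assume that all $\mu_i\le\frac12$. Then $h_i=\mu_i$ and $\sum\mu_i\le\frac12$.

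Let the set $\{i:Y_i=1\}$ equal the pair $\{i,j\}$ with probability $P_{ij}=P_{ji}=\mu_i\mu_j+K_{ij}$, which lies in $[0,2\mu_i\mu_j]$. Let it equal $\{i\}$ with probability
\[
\mu_i-\sum_{j\ne i}P_{ij}\ \ge\ \mu_i\Big(1-2\sum_j\mu_j\Big)\ \ge\ 0 .
\]
These probabilities add up to at most $\sum\mu_i$, and we give the remainder to the empty set. The means and covariances are then as required. With $K_{ij}=-{\rm sign}(a_{ij})h_ih_j$ we get $0\le\Ex f(Y)=f(\mu)-\Phi(\mu)$. So \eqref{dual} holds whenever $t(\mu)=1$.

\subsection{A matrix inequality}
The remaining case depends on the following lemma.

\begin{lemma}\label{matrix}
Let $n\ge2$, and let $\pi,\nu\in\mathbb R^n$ satisfy $0\le\nu_i<\pi_i$ and $\sum\pi_i=1$. Let $M=(m_{ij})$ be a symmetric $n\times n$ matrix with zero diagonal, and put
\[
r_i=(M\nu)_i+\tfrac12\nu^TM\nu .
\]
Suppose that for every pair $i<j$ there are $\xi,\zeta\in(-1,1)$, which may depend on the pair, with
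\begin{equation}\label{pair}
(1+\xi\zeta)m_{ij}+(\xi+\zeta)(\xi r_i+\zeta r_j)<0 .
\end{equation}
Then $(\pi+\nu)^TM(\pi+\nu)<0$.
\end{lemma}
\begin{proof}
Put $R=\max(0,r_1,\dots,r_n)$ and $d_i=R-r_i\ge0$. By \eqref{pair},
\begin{align*}
(1+\xi\zeta)m_{ij}&<-(\xi+\zeta)^2R+(\xi^2+\xi\zeta)d_i+(\zeta^2+\xi\zeta)d_j\\
&\le(1+\xi\zeta)(d_i+d_j).
\end{align*}
Hence
\begin{equation}\label{md}
m_{ij}\le d_i+d_j\quad\text{for all $i,j$, with strict inequality if $i\ne j$.}
\end{equation}
If $R=0$, then $d=-r$, and \eqref{md} gives
\[
(\pi+\nu)^TM(\pi+\nu)=\pi^TM\pi+2\pi^Tr<2\pi^Td+2\pi^Tr=0 .
\]
If $R>0$, then $d_l=0$ for some $l$. Write $\rho=(M\nu)_l$ and $Q=\sum\nu_i$. Then $(M\nu)_i=\rho-d_i$ for all $i$, and $\rho\le\nu^Td$ by \eqref{md}. Since $\pi_i\pi_j>\nu_i\nu_j$, we can use \eqref{md} once more:
\begin{align*}
(\pi+\nu)^TM(\pi+\nu)&=\sum_{i,j}(\pi_i\pi_j-\nu_i\nu_j)m_{ij}+2(\pi+\nu)^TM\nu\\
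&<2\pi^Td-2Q\,\nu^Td+2(1+Q)\rho-2(\pi+\nu)^Td\\
&=2(1+Q)(\rho-\nu^Td)\ \le\ 0.\qedhere
\end{align*}
\end{proof}

\subsection{The general case}
Suppose that \eqref{dual} fails. For a sufficiently small $\eta>0$, the continuous function
\[
\Psi=f-\Phi+\eta V
\]
then has a negative minimum on $[0,1]^n$, attained at some point $\mu$. There $f(\mu)<\Phi(\mu)$, so $t(\mu)>1$ by Section \ref{few}. By \eqref{tone}, at least two coordinates of $\mu$ lie in $(0,1)$. The coordinates that equal 0 or 1 have $v_i=h_i=0$. We substitute their values in $f$ and discard them, which does not affect $t$ or the remaining $h_i$ and $a_{ij}$. We may thus assume that $\mu\in(0,1)^n$, with $n\ge2$.

For $0\le l\le n$, put $\tau_l=t-2h_l=\sqrt{t^2-4v_l}$. Then
\begin{equation}\label{tau}
\tau_0^2=t^2-1>0,\qquad\tau_l^2=\tau_0^2+(1-2\mu_l)^2\quad(l\ge1).
\end{equation}
The derivative of $t-\sum_lh(t,v_l)$ with respect to $t$ is
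\[
Z=1+\sum_{l=0}^n\frac{h_l}{\tau_l}>0 .
\]
Near $\mu$ the equations \eqref{rows} hold, and by the implicit function theorem $t$ and the $h_l$ are smooth there. We will show that the second derivatives of $\Psi$ at $\mu$ contradict Lemma \ref{matrix}.

\subsubsection{Splitting $\Phi$}
Put $a_{0j}=0$. Choose constants $\gamma_0,\dots,\gamma_n$ that minimize
\[
\sum_{0\le i<j\le n}h_i(\mu)h_j(\mu)\big(|a_{ij}|-\gamma_i-\gamma_j\big)^2 .
\]
Let $\bar M$ be the symmetric matrix, indexed by $0,\dots,n$, with zero diagonal and with entries $m_{ij}=|a_{ij}|-\gamma_i-\gamma_j$ for $i<j$. Let $M$ be its submatrix indexed by $1,\dots,n$. With $h=(h_0,\dots,h_n)^T$, the normal equations of this least squares problem say that
\begin{equation}\label{kernel}
\bar Mh=0\qquad\text{at the point }\mu .
\end{equation}
In particular, at $\mu$,
\begin{equation}\label{zero}
\sum_{i,j\ge1}m_{ij}h_ih_j=h^T\bar Mh-2h_0(\bar Mh)_0=0 .
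\end{equation}
Throughout a neighbourhood of $\mu$ we have, by \eqref{rows},
\begin{equation}\label{split}
\Phi=\sum_{l=0}^n\gamma_lv_l+\tfrac12h^T\bar Mh .
\end{equation}

\subsubsection{Two weight vectors}
At the point $\mu$ we define, for $1\le l\le n$,
\[
\pi_l=\frac{h_l}Z\Big(\frac1{\tau_0}+\frac1{\tau_l}\Big),\qquad\nu_l=\frac{h_l}Z\Big(\frac1{\tau_0}-\frac1{\tau_l}\Big).
\]
By \eqref{tau} we have $0\le\nu_l<\pi_l$. Since $h_1+\dots+h_n=t-h_0=\tau_0+h_0$, we also have
\[
\sum_{l=1}^n\pi_l=\frac1Z\Big(1+\frac{h_0}{\tau_0}+\sum_{l=1}^n\frac{h_l}{\tau_l}\Big)=1 .
\]
The vector $\pi+\nu$ is proportional to $(h_1,\dots,h_n)$, so \eqref{zero} gives
\begin{equation}\label{zero2}
(\pi+\nu)^TM(\pi+\nu)=0 .
\end{equation}
Let the $r_i$ be as in Lemma \ref{matrix}.

\subsubsection{Varying two means}
Fix $1\le i<j\le n$, and choose $\delta=\pm1$ with $\delta a_{ij}=-|a_{ij}|$. Let $u$ be the vector with $u_i=1$, $u_j=\delta$ and all other coordinates 0. Dots denote derivatives at $\mu$ in the direction $u$. Clearly $\ddot f=-2|a_{ij}|$ and $\ddot V=-4$, and by \eqref{kernel} and \eqref{split},
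\[
\ddot\Phi=-2\gamma_i-2\gamma_j+\dot h^T\bar M\dot h .
\]
Therefore
\begin{equation}\label{second}
\ddot\Psi=-2m_{ij}-\dot h^T\bar M\dot h-4\eta .
\end{equation}
To compute $\dot h$, put
\[
\xi=\frac{1-2\mu_i}{\tau_i},\qquad\zeta=\delta\,\frac{1-2\mu_j}{\tau_j}.
\]
By \eqref{tau}, both lie in $(-1,1)$. Let $z=(z_0,\dots,z_n)^T$ have $z_i=\xi$, $z_j=\zeta$ and all other coordinates 0. Differentiating $h_l(t-h_l)=v_l$ gives $\dot h_l=z_l-\dot t\,h_l/\tau_l$ for $0\le l\le n$. Summing over $l$, we find $\dot t=(\xi+\zeta)/Z$. With the convention $\nu_0=0$, this means that
\[
\dot h=z+(\xi+\zeta)\nu-\frac{\xi+\zeta}{Z\tau_0}\,h .
\]
By \eqref{kernel} the last term does not contribute to $\dot h^T\bar M\dot h$. The other two terms vanish in coordinate 0, so
\begin{align*}
\dot h^T\bar M\dot h&=2\xi\zeta m_{ij}+2(\xi+\zeta)\big(\xi(M\nu)_i+\zeta(M\nu)_j\big)+(\xi+\zeta)^2\nu^TM\nu\\
&=2\xi\zeta m_{ij}+2(\xi+\zeta)(\xi r_i+\zeta r_j).
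\end{align*}
Since $\mu$ is an interior minimum, $\ddot\Psi\ge0$, and \eqref{second} becomes
\[
(1+\xi\zeta)m_{ij}+(\xi+\zeta)(\xi r_i+\zeta r_j)\le-2\eta<0 .
\]
So \eqref{pair} holds for every pair, and Lemma \ref{matrix} contradicts \eqref{zero2}. This proves \eqref{dual}, and with it Theorem \ref{bern}.\qed

\subsection{Conclusions}
\begin{itemize}
\item If $np(1-p)\ge\frac14$, then $n$ Bernoulli variables with mean $p$ can be given any correlation coefficients of absolute value at most
\[
\frac1{n-1}\left(1-\frac1{4np(1-p)}\right).
\]
\item For Gaussian variables the corresponding bound is $1/(n-1)$. The second factor accounts for the variables being binary. It cannot be improved if $(n-2j)p$ is half an odd integer for some $j\in\{0,\dots,n\}$.
\end{itemize}

\section{Homogeneous populations}\label{homo}
We return to the setting of Section \ref{districts}: all $p_x$ equal $p$, and $0\le A\le B$ with $B>0$.

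\subsection{Finite populations}
\begin{thm}\label{upper}
Let $F\ge1$ be such that $A'=FA$ and $B'=B/F$ satisfy $A'\le B'$. If $T(A',B')\le0$, then every reversible search with biases in $[A,B]$ is $F$-equivalent to a correlation model. If in addition the search is symmetric and $A'+B'\ge2$, then the correlation model can be chosen with all frequencies equal to $p$.
\end{thm}
\begin{proof}
By Lemma \ref{sym} we may assume that the search is symmetric. Let $b'_{x,y}$ be the point of $[A',B']$ nearest to $b_{x,y}$, so that $b_{x,y}/F\le b'_{x,y}\le Fb_{x,y}$. Put $q=p(A'+B')/2$. The hypothesis gives
\[
n-\frac1{2q}\le\sqrt{n(n-1)}<n-\frac12,
\]
hence $q<1$. It also shows that $K_{xy}=q(pb'_{x,y}-q)$ satisfies
\[
|K_{xy}|\le q^2\Big(1-\frac{2A'}{A'+B'}\Big)\le q^2-\frac{(nq-\frac12)_+^2}{n(n-1)} .
\]
By Theorem \ref{bern} and \eqref{equal} there are $Y_x$ with means $q$ and covariances $K_{xy}$. They satisfy $P(Y_x=1\mid Y_y=1)=pb'_{x,y}$, so \eqref{equiv} holds. If $A'+B'\ge2$, then $q\ge p$. Applying \eqref{thin} with all $w_x=p/q$ then lowers the means to $p$ and leaves the conditional probabilities unchanged.
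\end{proof}

Theorems \ref{lower} and \ref{upper} leave undecided only cases with $0<T(A',B')\le1$. This margin comes from rounding the sizes of the districts to integers. For given $n$, $A'$ and $B'$, it confines $k=1/(p(A'+B'))$ to an interval of length at most 1. When $k$ is an integer of the parity of $n$, the condition $T(A',B')\le0$ is both necessary and sufficient.

\subsection{Large populations}
Now fix $0<A\le B$ and $\lambda>0$, and let $n\to\infty$ with $p=\lambda/n$. By \eqref{defT}, $T(A',B')/n^2$ converges, and its limit has the sign of $\lambda\Delta(A',B')-1$, where
\[
\Delta(A,B)=A+B-\sqrt{2A(A+B)} .
\]
We have
\[
\frac{\partial\Delta}{\partial A}=1-\frac{2A+B}{\sqrt{2A(A+B)}}<0,\qquad\frac{\partial\Delta}{\partial B}=1-\frac{A}{\sqrt{2A(A+B)}}>0 .
\]
Hence $\Delta(FA,B/F)$ is strictly decreasing in $F$, and it reaches 0 at $F=\sqrt{B/A}$.

Let $D_n$ be the \emph{worst-case error}: the infimum of those $F$ for which every reversible search with biases in $[A,B]$ is $F$-equivalent to a correlation model. Theorems \ref{lower} and \ref{upper}, applied for fixed $F$ on either side of the change of sign, give the following.

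\begin{thm}\label{limit}
If $\lambda\Delta(A,B)<1$, then for all large $n$ every reversible search with biases in $[A,B]$ is equivalent to a correlation model. If $\lambda\Delta(A,B)>1$, then $D_n$ converges to the unique $D\in(1,\sqrt{B/A})$ with
\begin{equation}\label{D}
\lambda\,\Delta(DA,B/D)=1 .
\end{equation}
\end{thm}

\subsection{Conclusions}
\begin{itemize}
\item In a large homogeneous population, reversibility is the only obstacle to equivalence as long as the expected number of $\Gamma$-bearers is below $1/\Delta(A,B)$. Above this value it is not.
\item In the limit, no reversible search with biases in $[A,B]$ is harder to imitate than a suitable two-district search.
\item As $\lambda$ grows, $D$ tends to $\sqrt{B/A}$. This factor is also achieved by independent $\Gamma_x$ with frequency $p\sqrt{AB}$. So when many $\Gamma$-bearers are expected, correlations are in the worst case of hardly any use in describing the bias.
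\item Theorem \ref{upper} asserts that a joint distribution exists. It does not assert that this distribution is genetically plausible.
\end{itemize}

\section{Heterogeneous populations}\label{hetero}
We now let the frequencies differ. We assume that $\bar p=\max_xp_x\le\frac12$, and write
\[
\lambda=\sum_xp_x,\qquad V=\sum_xp_x(1-p_x),\qquad\Lambda=\sum_{x\ne y}p_xp_y,
\]
where the last sum is over ordered pairs. Let $\epsilon^*$ be the supremum of those $\epsilon\in[0,1]$ for which every reversible search with biases in $[1-\epsilon,1+\epsilon]$ is equivalent to a correlation model.

\begin{thm}\label{het}
If $\lambda\le\frac12$, then $\epsilon^*=1$. If $\lambda>\frac12$, then
\[
(1-\bar p)^2\,\frac{V-\frac14}{\Lambda}\ \le\ \epsilon^*\ \le\ \frac{V-\frac14+\bar p^{\,2}}{\Lambda}.
\]
\end{thm}
\begin{proof}
We apply Theorem \ref{bern} with $\mu_x=p_x$ and $K_{xy}=p_xp_y(b_{x,y}-1)$, for a symmetric search. Together with Lemma \ref{sym}, it shows that $\epsilon^*\ge\min_{x\ne y}h_xh_y/(p_xp_y)$. If $\lambda\le\frac12$, then $h_x=p_x$ and we are done.

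Let $\lambda>\frac12$. We have $h_x/p_x=(1-p_x)/(t-h_x)$ and $0\le h_x\le p_x\le tp_x$, so
\[
\frac{1-\bar p}t\le\frac{h_x}{p_x}\le\frac1t .
\]
By \eqref{total}, the second inequality gives $V-\frac14\le\Lambda/t^2$. The first then gives $h_xh_y/(p_xp_y)\ge(1-\bar p)^2(V-\frac14)/\Lambda$, which is the lower bound.

For the upper bound, start with signs $s_x=1$ and change them to $-1$ one by one. The sum $\ell=\sum s_xp_x$ moves from $\lambda$ to $-\lambda$ in steps of at most $2\bar p$, so we can stop at signs for which $|\ell-\frac12|\le\bar p$. Let $0\le\epsilon<\epsilon^*$. The search with biases $b_{x,y}=1-\epsilon s_xs_y$ is then equivalent to a correlation model. These biases are positive and symmetric, so by \eqref{weights} the ratio $\tilde p_x/p_x$ is a constant $w>0$. Hence $\Ex(\Gamma_x\Gamma_y)=wp_xp_yb_{x,y}$ for $x\ne y$. For the integer $L=\sum s_x\Gamma_x$ we obtain
\begin{align*}
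0\le\frac{\Ex(L(L-1))}w&=\lambda+\sum_{x\ne y}s_xs_yp_xp_y-\epsilon\Lambda-\ell\\
&=V-\tfrac14+(\ell-\tfrac12)^2-\epsilon\Lambda ,
\end{align*}
and the upper bound follows.
\end{proof}

\subsection{Conclusions}
\begin{itemize}
\item If $\lambda\ge\frac12$ is fixed and $\bar p\to0$, then $V\to\lambda$ and $\Lambda\to\lambda^2$, so that
\[
\epsilon^*\to\frac1\lambda-\frac1{4\lambda^2}.
\]
\item In this limit the division into subpopulations plays no role. Reversible biases can always be absorbed into correlations up to 75\% if one $\Gamma$-bearer is expected, and up to 9.75\% if ten are expected.
\end{itemize}

\section{Examples}\label{examples}

\subsection{Four islanders}\label{four}
Let $n=4$, $p=\frac14$ and $[A,B]=[1-\epsilon,1+\epsilon]$. Then $k=2$ has the parity of $n$, and $T(A,B)=12\epsilon-8$. So the threshold is exactly $\epsilon=\frac23$. For $\epsilon=\frac34$, the two-district search can be realized as
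\[
(\sigma_{x,y})=\frac1{41}\begin{pmatrix}4&1&1&7\\1&4&1&7\\1&1&4&7\\35&35&35&20\end{pmatrix}.
\]
An equivalent correlation model would have $c_{x,y}=\frac1{16}$ among the first three islanders, and $c_{x,y}=\frac7{16}$ between them and the fourth. These values are attainable for any three of the islanders, by Theorem \ref{upper}. With frequencies $\frac14$, the covariance matrix of all four is positive definite, its smallest eigenvalue being $\frac3{64}$. Nevertheless the model does not exist, because it would have $\Ex(L(L-1))<0$.

\subsection{A DNA profile}\label{dna}
In \cite[Sections 7.4 and 7.5]{SM} the equivalence is illustrated with $p=10^{-7}$, about $10^6$ individuals, and biases equal to 1 or $10^4$. That example concerns a single suspect, and it is not affected by our results.

Let us keep $n=10^6$, $p=10^{-7}$, $A=1$ and $B=10^4$. The required coefficients $c_{x,y}$ then lie between $10^{-7}$ and $10^{-3}$, so they are far from the limit 1. But
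\[
T(90,10^4/90)\approx8\cdot10^9,\qquad T(91,10^4/91)\approx-3\cdot10^9 .
\]
Hence, with districts of about 525,000 and 475,000 inhabitants, every correlation model misstates the posterior odds by more than a factor 90, for some suspect and some prior. On the other hand, every reversible search with biases in $[1,10^4]$ is matched by a correlation model to within a factor 91. Using no correlations at all, with frequency $10^{-5}$, gives a factor 100.

\subsection{Other ranges of bias}
Table \ref{table} lists the critical number of $\Gamma$-bearers and the limiting worst-case error from Theorem \ref{limit}. An entry 1 means that exact equivalence holds for all reversible searches in a sufficiently large population. The first row describes searches in which everyone is at least as likely, and at most twice as likely, to be suspected of his own crime as of someone else's.

\begin{table}[h]
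\caption{Thresholds and worst-case errors in a large homogeneous population}\label{table}
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$[A,B]$ & $1/\Delta(A,B)$ & $\lambda=0.1$ & $\lambda=1$ & $\lambda=10$\\\hline
$[1/2,\,1]$ & 3.63 & 1 & 1 & 1.23\\
$[1/2,\,2]$ & 1.09 & 1 & 1 & 1.81\\
$[1/10,\,10]$ & 0.115 & 1 & 4.79 & 9.07\\
$[1,\,10^4]$ & $1.01\cdot10^{-4}$ & 90.7 & 99.0 & 99.9\\\hline
\end{tabular}
\end{table}

Thus a mild reversible bias can be treated as a property of the population when few $\Gamma$-bearers are expected. A strong bias in general cannot, even for a rare DNA profile. In that case the search and the population have to be described separately, as they are in \eqref{odds}.

\end{document}
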